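# A Finite-Variance Threshold for the Fixed Points of Tangent Approximation in Student's-$t$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent approximation fits heavy-tailed Bayesian regression models by climbing a nonconvex evidence lower bound. Roy, Dey, Pati and Mallick show that the algorithm converges to a fixed point, but they prove risk bounds only at a global maximizer. We determine how far such bounds extend to the other fixed points. For well-specified Student's-$t$ regression with $\nu>2$ degrees of freedom and unknown scale, the worst fixed point has expected squared Hellinger risk $\mathcal O(p/n)$ on every design, for fixed tempering and up to an explicit prior term. There is no logarithmic factor and no restriction of the parameter space. Finite variance is necessary for this conclusion whenever the tempering parameter exceeds $1/(\nu+1)$, which includes the untempered likelihood. In that range the worst-case risk over designs has exact order $(p/n)^{\nu-1}$ for $1\le\nu<2$, and lies between $(p/n)\log(n/p)$ and $(p/n)\log^2(n/p)$ for $\nu=2$. Finally, we give a strongly super-Gaussian likelihood that meets all the assumptions of Roy et al. and has an inconsistent local maximizer. The upper bound rests on a design-free packing inequality proved by comparing volumes of complex varieties.

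## 1 Introduction

### 1.1 Tangent Approximation and Its Two Guarantees

Variational inference replaces posterior sampling by optimization. Its theory accordingly has two parts. Algorithmic results say where the iteration goes, and statistical results bound the risk of the optimizer (Alquier and Ridgway, 2020; Yang et al., 2020). When the objective is nonconvex, the two parts may describe different points.

Tangent approximation was introduced for logistic regression by Jaakkola and Jordan (2000). Roy et al. (2025) extend it to strongly super-Gaussian (SSG) likelihoods under the name TAVIE-SSG, with Student's-$t$ regression as their leading example. Their Theorem 1 gives convergence to a fixed point from every initialization. Their Theorems 3 and 5 give risk bounds of order $p\log n/n$ for errors with finite variance, with constants that depend on the design. The proofs of these bounds use global optimality. We ask what risk can be guaranteed at an arbitrary limit of the algorithm.

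### 1.2 Related Work and Our Contributions

For log-concave potentials with known scale, the tangent objective has a convex formulation (Seeger and Nickisch, 2011). For logistic regression, Ghosh et al. (2022) prove risk bounds and local stability, and Caprio et al. (2026) give convergence rates. These results do not cover the Student's-$t$ likelihood.

The closest upper bounds concern nonconvex M-estimation. Mei et al. (2018) show that robust regression has a unique local minimum in a bounded ball, with squared error $\mathcal O(p\log n/n)$, for a fixed scale and a well-conditioned sub-Gaussian design. Loh (2017), Elsener and van de Geer (2018), and Montanari and Saeed (2026) study related penalized or high-dimensional problems with random designs. For arbitrary designs, the $\rho$-estimators of Baraud et al. (2017) attain Hellinger risk $p/n$ up to a logarithm, through a global criterion. In the other direction, Reeds (1985) showed that isolated observations create false local maxima of the Cauchy location likelihood.

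We make three contributions.

1. For Student's-$t$ errors with $\nu\ge1$, we bound the Hellinger risk of all fixed points at once, with a constant depending only on $\nu$ (Theorem 1). For $\nu>2$, the bound needs neither global optimality nor compactness, has no logarithm, and does not depend on the design.
2. For tempering $\alpha>1/(\nu+1)$, we construct designs that attain this bound, apart from one logarithm at $\nu=2$ (Theorem 2). In this range, the rate $p/n$ holds at all fixed points on all designs if and only if the variance is finite.
3. We show that no vanishing bound at all fixed points holds over the whole class of likelihoods considered by Roy et al. (Theorem 3).

Section 2 describes the fixed points, Section 3 states the results, and Section 4 gives the two constructions. Section 5 lists what remains open. The proofs of the results in Section 3 are in the Supplementary Materials.

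### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $u\wedge v=\min(u,v)$, and $\|z\|_{\Sigma^{-1}}^2=z^\top\Sigma^{-1}z$. The design $\mathbf X\in\mathbb R^{n\times p}$ is nonrandom, with nonzero rows $\mathbf x_i^\top$ and column space $\operatorname{col}(\mathbf X)$. Gamma distributions use shape and rate. Positive constants $c,C$ may change from line to line.

## 2 The Fixed Points of TAVIE-SSG

### 2.1 Model and Variational Posterior

The data are $y_i=\mathbf x_i^\top\beta_0+\epsilon_i/\tau_0$, where the $\epsilon_i$ are i.i.d. with density proportional to $\exp\{h(z^2)\}$, and $h$ is convex and decreasing. The Student's-$t$ model has
$$h(t)=-\tfrac{\nu+1}{2}\log(1+t/\nu),$$
where we allow any real $\nu\ge1$. The parameter is $\theta=(\beta,\tau^2)$. The prior $\pi=\mathcal{NG}_p(\mu,\Sigma,a,b)$ is given by $\beta\mid\tau^2\sim\mathcal N_p(\mu,\Sigma/\tau^2)$ and $\tau^2\sim\mathrm{Gamma}(a/2,b/2)$.

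For $\xi\in(0,\infty)^n$, let $\varphi(y\mid\theta,\xi)\le p(y\mid\theta)$ be the minorant obtained by replacing $h$, in the $i$th factor, by its tangent at $\xi_i^2$. For a tempering parameter $\alpha\in(0,1]$, set
$$\mathcal L(q,\xi)=\alpha\,\mathbb E_q\log\varphi(y\mid\theta,\xi)-\mathrm{KL}(q\,\|\,\pi),\qquad \mathsf L(\xi)=\max_q\mathcal L(q,\xi).$$
The maximizer is $q_\xi=\mathcal{NG}_p(\hat\beta,V,a_\alpha,a_\alpha/\hat\tau^2)$, where $a_\alpha=a+n\alpha$. With $w_i=-2h'(\xi_i^2)$ and $r_i=y_i-\mathbf x_i^\top\hat\beta$, its parameters solve
$$
\begin{gathered}
V^{-1}=\Sigma^{-1}+\alpha\sum_iw_i\mathbf x_i\mathbf x_i^\top,\qquad
\Sigma^{-1}(\hat\beta-\mu)=\alpha\sum_iw_ir_i\mathbf x_i,\\
a_\alpha/\hat\tau^2=b+\|\hat\beta-\mu\|_{\Sigma^{-1}}^2+\alpha\sum_iw_ir_i^2.
\end{gathered}\tag{2.1}
$$
The TAVIE-SSG algorithm alternates (2.1) with the update
$$\xi_i^2=v_i+\hat\tau^2r_i^2,\qquad v_i=\mathbf x_i^\top V\mathbf x_i.\tag{2.2}$$
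Let $\mathsf{Fix}$ be its set of fixed points, and let $\mathsf{Max}\subseteq\mathsf{Fix}$ consist of those that are local maximizers of $\mathsf L$. We use the loss of Roy et al. (2025, Theorem 5):
$$\mathcal H^2(\theta\,\|\,\theta_0)=\frac1n\sum_i\int\Big(\sqrt{p(z\mid\mathbf x_i,\theta)}-\sqrt{p(z\mid\mathbf x_i,\theta_0)}\Big)^2dz.$$
The variational risk is $\mathcal R(\xi)=\int\mathcal H^2(\theta\,\|\,\theta_0)\,q_\xi(d\theta)\in[0,2]$.

### 2.2 A Reduced Objective

Take $q=\mathcal{NG}_p(\hat\beta,V,a_\alpha,a_\alpha/\hat\tau^2)$ with arbitrary $(\hat\beta,V,\hat\tau)$. Then (2.2) maximizes $\mathcal L(q,\cdot)$, and the maximum equals, up to an additive constant,
$$
\begin{aligned}
F(\hat\beta,V,\hat\tau)={}&a_\alpha\log\hat\tau-\tfrac{\hat\tau^2}{2}\big(b+\|\hat\beta-\mu\|_{\Sigma^{-1}}^2\big)\\
&-\tfrac12\operatorname{tr}(\Sigma^{-1}V)+\tfrac12\log\det V+\alpha\sum_ih(v_i+\hat\tau^2r_i^2).
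\end{aligned}
$$

**Proposition 1 (Local maximizers).** *Suppose that $\Sigma$ is diagonal and each row of $\mathbf X$ has exactly one nonzero entry. Let $(\hat\beta,V,\hat\tau)$ be a local maximizer of $F$ among triples with diagonal $V\succ0$ and $\hat\tau>0$. Then (2.2) defines a point $\xi\in\mathsf{Max}$, and $q_\xi$ has parameters $(\hat\beta,V,\hat\tau)$.*

*Proof.* The stationarity equations of $F$ are (2.1), whose off-diagonal entries hold trivially. Hence $\xi\in\mathsf{Fix}$. The parameters of $q_{\xi'}$ depend continuously on $\xi'$ and have diagonal $V$. Up to the same constant, $\mathsf L(\xi')$ is at most $F$ at these parameters, with equality at $\xi'=\xi$. ∎

## 3 Theoretical Results

For $n\ge2p$, define
$$
\mathfrak r_\nu=\begin{cases}p/n,&\nu>2,\\ (p/n)\log(n/p),&\nu=2,\\ (p/n)^{\nu-1},&1\le\nu<2.\end{cases}
$$
Put $\bar{\mathfrak r}_\nu=\mathfrak r_\nu$ for $\nu\ne2$, and $\bar{\mathfrak r}_2=(p/n)\log^2(n/p)$.

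### 3.1 A Risk Bound at Every Fixed Point

**Theorem 1 (Design-free upper bound).** *Consider the Student's-$t$ model with $\nu\ge1$. There is a constant $C_\nu$ such that, for all $n\ge2p$, all designs, all prior hyperparameters, all $\theta_0$, and all $\alpha\in(0,1]$,*
$$
\mathbb E_{\theta_0}\sup_{\xi\in\mathsf{Fix}}\mathcal R(\xi)\le C_\nu\left\{\frac{p+a+b\tau_0^2+\Delta^2}{n\alpha}+\bar{\mathfrak r}_\nu\right\},\qquad \Delta=\tau_0\|\beta_0-\mu\|_{\Sigma^{-1}}.
$$

**Remark 1.** The supremum is inside the expectation, so the initialization may depend on the data in any way. The same proof bounds $\mathbb E\sup\mathcal H^2(\hat\theta\,\|\,\theta_0)$ by $C_\nu\bar{\mathfrak r}_\nu$, where $\hat\theta$ ranges over all stationary points of the Student's-$t$ log-likelihood in $(\beta,\tau)$.

### 3.2 Lower Bounds

The *standard setting* means $(\mu,\Sigma,a,b)=(0,I_p,1,1)$, $\beta_0=0$ and $\tau_0=1$. The prior is thus centered at the truth.

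**Theorem 2 (Lower bound at local maximizers).** *Consider the Student's-$t$ model in the standard setting, with $\nu\ge1$ and $1/(\nu+1)<\alpha\le1$. There are constants $c,C$, depending only on $(\nu,\alpha)$, such that for all $p\ge2$ and $n\ge Cp$ some design satisfies*
$$\mathbb E_{\theta_0}\sup_{\xi\in\mathsf{Max}}\mathcal R(\xi)\ge c\,\mathfrak r_\nu.$$
*For $\nu<2$, the design is a one-way layout with entries in $[0,n^3]$, and $\sup_{\mathsf{Max}}\mathcal R\ge c\,\mathfrak r_\nu$ with probability at least $1-C/(p\,\mathfrak r_\nu)$.*

Under the hypotheses of Theorem 2, the two theorems give
$$\sup_{\mathbf X}\ \mathbb E_{\theta_0}\sup_{\xi\in\mathsf{Fix}}\mathcal R(\xi)\asymp(p/n)^{\min(1,\,\nu-1)}\qquad(\nu\ne2),$$
and the rate $p/n$ fails at $\nu=2$. A standard argument shows that, for $\alpha<1$, the global maximizer needs no moment condition.

**Proposition 2 (Global maximizer).** *Consider the Student's-$t$ model in the standard setting, with $\nu\ge1$ and $\alpha\in(0,1)$. Any global maximizer $\xi^\star$ of $\mathsf L$ satisfies*
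$$\mathbb E_{\theta_0}\mathcal R(\xi^\star)\le \frac{C_{\nu,\alpha}}{n}\big\{p+\log n+\log\det(I_p+\mathbf X^\top\mathbf X)\big\}.$$

**Remark 2.** Let $1\le\nu<2$ and $1/(\nu+1)<\alpha<1$. On the design of Theorem 2, the global maximizer has expected risk $\mathcal O(p\log n/n)$, while the worst local maximizer has expected risk of order $(p/n)^{\nu-1}$. For Cauchy errors the latter does not tend to zero, even when $p$ is fixed.

Roy et al. assume that $h$ is three times continuously differentiable on $(0,\infty)$, decreases strictly to $-\infty$, and has $h''>0$. They also assume that $z\mapsto h(z^2)$ is Lipschitz and that the variance is finite. These conditions do not suffice for an analogue of Theorem 1.

**Theorem 3 (Inconsistency within the SSG class).** *There is an $h$ satisfying these conditions, with all error moments finite, such that the following holds. In the standard setting with $p=1$, $\mathbf x_i=1$ and any fixed $\alpha\in(0,1]$,*
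$$\mathbb P_{\theta_0}\Big(\sup_{\xi\in\mathsf{Max}}\mathcal R(\xi)\ge\tfrac1{25}\Big)\longrightarrow1\qquad(n\to\infty).$$

For $\alpha<1$, the average Rényi divergence $D_\alpha$ satisfies $\mathcal H^2\le D_{1/2}\le\max\{1,(1-\alpha)/\alpha\}D_\alpha$ (van Erven and Harremoës, 2014). Global optimality therefore cannot be dropped from the Rényi bound in Theorem 3 of Roy et al.

## 4 Spurious Maximizers in Action

### 4.1 Student's-$t$ Likelihood

Theorem 2 builds on the mechanism of Reeds (1985). Suppose that $m$ observations share a coefficient and one of them has size $M$. If the fit is placed at that observation, the others pull it back with total score of order $m/M$. The outlier can resist a score of order one, so it holds the fit once $M\gtrsim m$. Such an outlier occurs with probability of order $m^{1-\nu}$, and it spoils $m$ fitted values.

Fix a small $\eta>0$, and let $\ell_*$ be the largest integer with $2^{\ell_*+1}p\le\eta n$. Put $\mathcal I=\{\ell_*\}$ if $\nu<2$, and $\mathcal I=\{0,\dots,\ell_*\}$ otherwise. With $\mathbf e_g$ denoting the coordinate vectors, the design has two kinds of rows.

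- For $g\in[p-1]$ and $\ell\in\mathcal I$, *cell* $(g,\ell)$ consists of $2^\ell$ rows equal to $n^{3(\ell_*+1-\ell)}\mathbf e_g^\top$.
- The remaining *reference rows*, at least $(1-\eta)n$ in number, equal $n^{-1}\mathbf e_p^\top$.

The large entries make the prior diffuse on the scale of the data, and the reference rows stabilize $\hat\tau$. Level $\ell$ contributes about $2^{\ell(2-\nu)}$ spoiled fitted values per column, on average. At $\nu=2$ all levels contribute equally, which produces the logarithm. This parallels the second-moment condition for the maximum of a random walk with negative drift to be integrable (Kiefer and Wolfowitz, 1956).

### 4.2 A Mixture of Two Laplace Densities

For Theorem 3, take a large constant $S$ and
$$f_S(z)=\tfrac14e^{-|z|}+\tfrac S4e^{-S|z|},\qquad h(t)=\log f_S(\sqrt t).\tag{4.1}$$
The spurious maximizer has $\hat\tau$ of order $1/S$. It stretches the narrow component over the whole sample.

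## 5 Discussion

Three questions remain open. First, our bounds at $\nu=2$ differ by one logarithm.

Second, Theorem 2 needs $\alpha(\nu+1)>1$. At any fixed point, each weighted leverage $\alpha w_iv_i$ is less than $\alpha(\nu+1)$. Stronger tempering therefore limits the influence of a single observation, and it may lower the threshold on $\nu$.

Third, our lower bounds show that bad local maximizers exist. They do not show that a particular default initialization reaches one.

# Supplementary Materials

Constants depend only on $\nu$ in Section B, and only on $(\nu,\alpha)$ in Section C. Throughout,
$$\psi(t)=\frac{t}{1+t^2},\qquad k(t)=\frac{|t|^2}{1+|t|^2},\qquad T(d)=\sum_ik(d_i).$$
Note that $k(t)\le t^2\wedge1\le2k(t)$ for real $t$.

## A Lemmata for Theorem 1

Let $\chi(t,t')=|t-t'|/\sqrt{(1+|t|^2)(1+|t'|^2)}$ be the chordal metric on $\mathbb C$. Define a metric on $\mathbb C^n$ by $\rho(d,d')^2=\sum_i\chi(d_i,d_i')^2$, so that $T(d)=\rho(d,0)^2$.

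### A.1 A Packing Inequality

Clarkson et al. (2019) study subspaces under saturating losses such as $T$ by means of leverage scores. We compare volumes instead, using the following inequality (Lelong, 1957; Chirka, 1989, §15). *If $Z\subseteq\mathbb C^n$ is a closed analytic set of pure dimension $p$ containing $0$, then its $2p$-dimensional volume in the Euclidean ball of radius $r$ about $0$ is at least $(\pi r^2)^p/p!$.* Gromov (2003) used this inequality to count separated orbits in complex dynamics.

**Lemma A.1.** *Let $R,r>0$. A subset of $\{d\in\operatorname{col}(\mathbf X):T(d)\le R^2\}$ with pairwise $\rho$-distances greater than $2r$ has at most $e^{p+2r^2}(1+R/r)^{2p}$ elements.*

*Proof.* The bound increases with $p$, so we may assume that $\mathbf X$ has rank $p$. For $\delta\in\mathbb C^p$ write $d=\mathbf X\delta$. Let $\mathsf m$ be the measure on $\mathbb C^p$ with Lebesgue density
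$$D(\delta)=\sum_{J\subseteq[n],\,|J|=p}(\det\mathbf X_J)^2\prod_{i\in J}(1+|d_i|^2)^{-2},$$
where $\mathbf X_J$ consists of the rows in $J$.

*Upper volume bound.* Let $\omega_1,\dots,\omega_n$ be independent, each a sum of a Poisson$(\lambda)$ number of independent standard exponentials. For $t\ge0$,
$$\mathbb Ee^{-\omega_it}=e^{-\lambda t/(1+t)},\qquad \mathbb E\,\omega_ie^{-\omega_it}=\lambda(1+t)^{-2}e^{-\lambda t/(1+t)}.$$
Put $\Omega=\mathbf X^\top\operatorname{diag}(\omega)\mathbf X$. The integral $\int_{\mathbb C^p}\det(\Omega)e^{-\delta^*\Omega\delta}d\delta$ equals $\pi^p$ if $\Omega$ is nonsingular and $0$ otherwise. Expanding $\det\Omega$ by Cauchy–Binet and taking expectations gives
$$\lambda^p\int e^{-\lambda T(d)}\,d\mathsf m\le\pi^p.$$
Choosing $\lambda=p/t$ yields
$$\mathsf m\{T(d)\le t\}\le(e\pi t/p)^p.\tag{A.1}$$

*Lower volume bound.* Fix a real vector $d^0\in\operatorname{col}(\mathbf X)$. Define
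$$\Phi_i(\delta)=\frac{d_i-d_i^0}{1+d_i^0d_i},\qquad i\in[n],$$
on the Zariski open set $U\subseteq\mathbb C^p$ where no denominator vanishes. Direct calculation gives
$$\chi(d_i,d_i^0)\le|\Phi_i|,\qquad \Big|\frac{\partial\Phi_i}{\partial d_i}\Big|=\frac{1+|\Phi_i|^2}{1+|d_i|^2}.$$
The map $\Phi$ is an injective rational immersion. The Zariski closure $Z$ of $\Phi(U)$ is irreducible, has dimension $p$, and contains $0$. By Chevalley's theorem, $Z\setminus\Phi(U)$ lies in a variety of smaller dimension, so it has zero volume. Lelong's inequality and the area formula give
$$\frac{(\pi r^2)^p}{p!}\le\int_{\|\Phi\|_2<r}\det\big((\Phi')^*\Phi'\big)\,d\delta.$$
By Cauchy–Binet, the integrand is at most $D(\delta)\prod_i(1+|\Phi_i|^2)^2\le e^{2r^2}D(\delta)$. Since $p!\le p^p$,
$$\mathsf m\{\rho(d,d^0)\le r\}\ge e^{-2r^2}(\pi r^2/p)^p.\tag{A.2}$$

The balls of radius $r$ about the given points are disjoint and lie in $\{T\le(R+r)^2\}$. Dividing (A.1) by (A.2) proves the lemma. ∎

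### A.2 Two Maximal Inequalities

The next lemma bounds an offset process in the sense of Liang et al. (2015).

**Lemma A.2.** *Let $e_1,\dots,e_n$ be independent and let $I$ be a compact interval. Suppose that $\phi(e;s,0)=0$ and*
$$|\phi(e;s,t)-\phi(e;s',t')|\le\Lambda\{\chi(t,t')+|s-s'|\chi(t,0)\}$$
*for all $e$, all $s,s'\in I$ and all $t,t'\in\mathbb R$. Put $Z(s,d)=\sum_i\{\phi(e_i;s,d_i)-\mathbb E\phi(e_i;s,d_i)\}$. Then, for every $\lambda>0$,*
$$\mathbb E\sup_{s\in I,\ d\in\operatorname{col}(\mathbf X)}\{Z(s,d)-\lambda T(d)\}\le C(\Lambda,\lambda,I)\,p.$$

*Proof.* For $j\ge0$ let $R_j=2^j\sqrt p$, and let $Z_j$ be the supremum of $|Z|$ over $s\in I$ and $T(d)\le R_j^2$. By Hoeffding's inequality, $Z$ has sub-Gaussian increments on this set for the metric $\rho(d,d')+R_j|s-s'|$. The diameter is at most $CR_j$.

For $\varepsilon$ below the diameter, apply Lemma A.1 with $r=c2^{-j}\varepsilon\le\sqrt p$. The logarithm of the $\varepsilon$-covering number is then at most $Cp\{j+\log(CR_j/\varepsilon)\}$. Since $Z(s,0)=0$, Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) gives
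$$\mathbb P\big\{Z_j>CR_j\big(\sqrt{p(j+1)}+x\big)\big\}\le2e^{-x^2}.$$
Hence $\mathbb EZ_j^3\le C8^j(j+1)^{3/2}p^3$. The supremum in the lemma is at most
$$Z_0+\sum_{j\ge1}(Z_j-\lambda4^{j-1}p)_+.$$
Using $(z-u)_+\le z^3/u^2$, its expectation is at most $Cp\sum_{j\ge0}2^{-j}(j+1)^{3/2}$. ∎

The second inequality allows heavy-tailed weights. Its last step is the layer-cake device familiar from multiplier inequalities (see Han and Wellner, 2019).

**Lemma A.3.** *Let $W_i\ge0$ be i.i.d., with $Q(t)=\mathbb P(W_1>t)>0$ for all $t$. There are universal constants $C_*,C$ such that, for $\lambda\ge C_*\mathbb EW_1$ and $m>0$,*
$$\mathbb E\sup_{\Gamma\succeq0}\sum_i(W_i-\lambda)\big(\mathbf x_i^\top\Gamma\mathbf x_i\wedge1\big)\le\frac{Cp}{\lambda}\Big(\int_0^m\sqrt{Q}\Big)^2+n\int_m^\infty Q.$$

*Proof.* Let $\bar k(v)=\mathbb Ek(\sqrt v\,\zeta)$ for a standard normal $\zeta$. This function is increasing and concave, and vanishes at $0$. It is therefore subadditive, and
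$$c_*(v\wedge1)\le\bar k(v)\le v\wedge1,\qquad c_*=\bar k(1).$$
For i.i.d. Bernoulli$(\mathsf q)$ variables $B_i$, define
$$g(\mathsf q,u)=\mathbb E\sup_{\Gamma\succeq0}\sum_i(B_i-u)\,\bar k(\mathbf x_i^\top\Gamma\mathbf x_i).$$

*Symmetrization.* For each $\Gamma$, the sum is the average of $\sum_i(B_i-u)k(\mathbf x_i^\top\delta)$ over $\delta\sim\mathcal N_p(0,\Gamma)$. With independent copies $B_i'$, Jensen's inequality gives
$$g(\mathsf q,3\mathsf q)\le\mathbb E\sup_{d\in\operatorname{col}(\mathbf X)}\sum_i\{2(B_i-B_i')-(B_i+B_i')\}k(d_i).$$
Exchanging $B_i$ and $B_i'$ according to independent signs $\sigma_i$ bounds this by
$$2\,\mathbb E\sup_d\sum_iB_i(2\sigma_i-1)k(d_i).$$
Condition on the $B_i$ and apply Lemma A.2 to the rows with $B_i=1$. This yields $g(\mathsf q,3\mathsf q)\le Cp$ for every $\mathsf q\in(0,1]$.

*Amplification.* Let $N$ be a positive integer with $N\mathsf q\le1$. Assign each index independently to at most one of $N$ classes, with probability $\mathsf q$ for each. Given one matrix $\Gamma_j$ for each class, use $\sum_j\Gamma_j$ for the union of the classes. Monotonicity of $\bar k$ preserves the positive terms, and subadditivity controls the negative ones. Therefore
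$$N\,g(\mathsf q,u)\le g(N\mathsf q,u).$$
For $3\mathsf q\le u<1$, take $N=\lfloor u/(3\mathsf q)\rfloor\ge u/(6\mathsf q)$. The right side is then at most $g(N\mathsf q,3N\mathsf q)\le Cp$. For $u\ge1$ we have $g=0$. Thus
$$g(\mathsf q,3\mathsf q+z)\le Cp\,\mathsf q/z\qquad(z>0).\tag{A.3}$$

*Integration over levels.* The excesses $(W_i-m)_+$ contribute at most $n\int_m^\infty Q$ in expectation. What remains is at most
$$c_*^{-1}\sup_{\Gamma\succeq0}\sum_i(W_i\wedge m-c_*\lambda)\,\bar k(\mathbf x_i^\top\Gamma\mathbf x_i).$$
Set $C_*=6/c_*$ and $z(t)=\frac12c_*\lambda\sqrt{Q(t)}\big/\int_0^m\sqrt Q$, so that $\int_0^m(3Q+z)\le c_*\lambda$. Write $W_i\wedge m=\int_0^m\mathbf 1(W_i>t)\,dt$ and move the supremum inside the integral. By (A.3), the expectation is at most $Cp\int_0^mQ/z$, which is the stated bound. ∎

### A.3 The Population Score

**Lemma A.4.** *Let $e$ have density proportional to $(1+e^2)^{-(\nu+1)/2}$, and let $I\subset(0,\infty)$ be a compact interval. There are $c_1,C>0$ such that, for $s\in I$ and $t\in\mathbb R$,*
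$$\mathbb E\,\psi(se-t)t\le-c_1k(t),\qquad |\psi(se-t)t-\psi(se)\psi(t)|\le C(1+|e|)k(t).$$

*Proof.* For the first bound we may take $t>0$, by symmetry. If $f_s$ is the density of $se$, then
$$-\frac{\mathbb E\,\psi(se-t)t}{k(t)}=\frac{1+t^2}{t}\int_0^\infty\psi(z)\{f_s(z-t)-f_s(z+t)\}\,dz.$$
The integrand is positive. Apply Fatou's lemma along any sequence converging in $I\times[0,\infty]$.

- If $t\to0$, the lower limit is at least $-2\int_0^\infty\psi f_s'>0$.
- If $t$ has a finite positive limit, the lower limit is positive.
- If $t\to\infty$, the substitution $z=t+x$ shows that it is at least $\int f_s=1$.

Compactness gives $c_1$.

For the second bound, if $|t|\le1$, use $|\psi'|\le1$ and $|t-\psi(t)|\le|t|^3$. If $|t|>1$, put $z=se-t$ and use $|\psi(z)t|=|\psi(z)se-k(z)|\le s|e|/2+1$, together with $k(t)\ge1/2$. ∎

## B Proof of Theorem 1

Put $B=p+a+b\tau_0^2+\Delta^2$ and $\gamma=\alpha(\nu+1)$. Since $\mathcal R\le2$, we may assume that $\nu>1$ and that $B/(n\alpha)$ is below a small constant. Let $e_i=\epsilon_i/\sqrt\nu$. Then $k(e_i)$ has the Beta$(1/2,\nu/2)$ distribution, with mean $1/(\nu+1)$.

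**Step 1: Identities at a fixed point.** For $\xi\in\mathsf{Fix}$, define
$$s=\frac{\hat\tau}{\tau_0},\qquad d_i=\frac{\hat\tau\,\mathbf x_i^\top(\hat\beta-\beta_0)}{\sqrt\nu},\qquad z_i=se_i-d_i,$$
$$u_i=\frac{v_i}{\nu+\xi_i^2},\qquad A=\hat\tau^2\|\hat\beta-\mu\|_{\Sigma^{-1}}^2.$$
Then $\xi_i^2=v_i+\nu z_i^2$, $u_i\in[0,1]$, and $\alpha\nu w_i=\gamma(1-u_i)/(1+z_i^2)$.

In (2.1), multiply the first equation by $V$ and take traces. Take the inner product of the second with $\hat\tau^2(\hat\beta-\beta_0)$, and multiply the third by $\hat\tau^2$. Using Cauchy–Schwarz in the second, we obtain
$$\gamma\sum_iu_i\le p,\tag{B.1}$$
$$\gamma\sum_i(1-u_i)\psi(z_i)d_i\ge A-s\Delta\sqrt A,\tag{B.2}$$
$$\gamma\sum_i(1-u_i)k(z_i)=a_\alpha-s^2b\tau_0^2-A.\tag{B.3}$$

**Step 2: Localization of the scale.** Choose $\varepsilon_0>0$ so that $\sup_t\mathbb P(|e_1-t|\le\varepsilon_0)\le1/8$. Let $\mathcal E$ be the event on which

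1. for every $d'\in\operatorname{col}(\mathbf X)$, fewer than $n/4$ indices satisfy $|e_i-d_i'|\le\varepsilon_0$;
2. $\sum_i|e_i|\le2n\,\mathbb E|e_1|$;
3. $\sum_i\psi(e_i)^2\ge\frac n2\,\mathbb E\psi(e_1)^2$.

The slabs $\{(\mathbf x,e):|e-\mathbf x^\top\delta|\le\varepsilon_0\}$ form a class of VC dimension at most $Cp$. By symmetrization and Dudley's inequality, the largest deviation of their counts from their means has second moment at most $Cnp$. Condition 1 therefore fails with probability at most $Cp/n$.

For condition 2, truncate at $m=n/p$. Markov's and Chebyshev's inequalities bound the failure probability by
$$Cm^{1-\nu}+Cn^{-1}\mathbb E[e_1^2;|e_1|\le m]\le C\mathfrak r_\nu.$$
Condition 3 fails with probability at most $C/n$. Thus $\mathbb P(\mathcal E^c)\le C\mathfrak r_\nu$. The rest of the argument takes place on $\mathcal E$ and is uniform over $\mathsf{Fix}$.

By (B.1) and (B.3),
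$$\sum_ik(z_i)\le\frac n{\nu+1}+\frac{a+p}{\gamma}\le0.6n.$$
Since $k(2)=0.8$, at least $n/4$ indices have $|z_i|\le2$, that is, $|e_i-d_i/s|\le2/s$. Condition 1 forces $s\le2/\varepsilon_0$.

Next add (B.2) and (B.3). We have $\psi(z_i)d_i+k(z_i)=s\psi(z_i)e_i$, and (B.3) gives $A\le a_\alpha$. By condition 2,
$$\gamma sn\,\mathbb E|e_1|\ge a_\alpha-s^2b\tau_0^2-s\Delta\sqrt{a_\alpha}\ge n\alpha/2.$$
Hence $s$ lies in a compact interval $I\subset(0,\infty)$ that depends only on $\nu$.

**Step 3: The fitted values.** For $M\ge1$, let $W_i=|e_i|\mathbf 1(|e_i|>M)$ and
$$\phi(e;s,t)=\begin{cases}\psi(se-t)t,&|e|\le M,\\ \psi(se)\psi(t),&|e|>M.\end{cases}$$
Lemma A.4 gives a constant $C_1$, independent of $M$, with
$$|\psi(se_i-t)t-\phi(e_i;s,t)|\le C_1W_ik(t).$$
Put $\lambda=\min\{1/2,\,c_1/(8C_1)\}$. Since $\nu>1$, we can fix $M$ so large that $C_*\mathbb EW_1\le\lambda$ and $C_1\mathbb EW_1\le c_1/4$. Then $\mathbb E\phi(e_i;s,t)\le-\frac34c_1k(t)$.

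To check the hypothesis of Lemma A.2, write $t=\tan\omega$, so that $\chi(t,t')=|\sin(\omega-\omega')|$. We have
$$\psi(x-t)t=\frac{(x\cos\omega-\sin\omega)\sin\omega}{\cos^2\omega+(x\cos\omega-\sin\omega)^2}.$$
This is smooth in $(x,\omega)$, has period $\pi$ in $\omega$, and vanishes at $\omega=0$. The required bound follows for $|e|\le M$, where $x=se$ is bounded. For $|e|>M$, use $\psi(t)=\frac12\sin2\omega$ and $|\partial_s\psi(se)|\le1/s$. In particular, $|\phi|\le\Lambda$.

Let $G'$ be the supremum in Lemma A.2 with offset coefficient $c_1/4$, and let $G$ be the supremum in Lemma A.3. Both are nonnegative. Since $Q(t)\le C(1\wedge t^{-\nu})$, taking $m=n/p$ gives
$$\mathbb EG'\le Cp,\qquad \mathbb EG\le Cp\Big(1+\int_1^mt^{-\nu/2}dt\Big)^2+Cnm^{1-\nu}\le Cn\bar{\mathfrak r}_\nu.\tag{B.4}$$
By the definitions of $G'$ and $G$, the latter with $\Gamma$ of rank one,
$$\sum_i\phi(e_i;s,d_i)\le G'-\tfrac{c_1}2T(d),\qquad \sum_iW_ik(d_i)\le G+2\lambda T(d).$$
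Now (B.1) and (B.2) yield
$$\frac{A-s^2\Delta^2}{2\gamma}\le\sum_i(1-u_i)\psi(z_i)d_i\le G'+C_1G+\frac{\Lambda p}{\gamma}-\frac{c_1}{4}T(d).$$
With $Y=G+G'+B/\alpha$, we conclude that
$$T(d)+A/\alpha\le CY.\tag{B.5}$$

**Step 4: The scale.** We have $|k(z_i)-k(se_i)|\le|d_i|\wedge1$. Hence (B.1), (B.3), (B.5) and Cauchy–Schwarz give
$$\Big|\frac1n\sum_ik(se_i)-\frac1{\nu+1}\Big|\le C\sqrt{Y/n}+CY/n.$$
The left side is at most $1$, so its square is at most $CY/n$. Moreover,
$$k(se)-k(e)=\frac{(s^2-1)e^2}{(1+e^2)(1+s^2e^2)}$$
has the sign of $s-1$, and its modulus is at least $c|s-1|\psi(e)^2$ for $s\in I$. Put $U=n^{-1}\sum_ik(e_i)-1/(\nu+1)$, so that $\mathbb EU^2\le1/n$. Condition 3 gives
$$(s-1)^2\le C(Y/n+U^2).\tag{B.6}$$

**Step 5: The variational variances.** Split the indices into three cases.

- If $|e_i|\le M$ and $|d_i|\le1$, then $|z_i|\le C$, so $v_i\wedge1\le Cu_i$.
- If $|d_i|>1$, then $v_i\wedge1\le2k(d_i)$.
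- If $|e_i|>M$, then $v_i\wedge1\le W_i(v_i\wedge1)$.

Taking $\Gamma=V$ in the definition of $G$, we obtain
$$\sum_i(v_i\wedge1)\le Cp/\alpha+2T(d)+G+\tfrac12\sum_i(v_i\wedge1).$$
Thus $\sum_i(v_i\wedge1)\le CY$.

**Step 6: The risk.** The Student's-$t$ family has finite Fisher information for location and log-scale. A shift by $t$ at precision $\tau$ therefore costs at most $C(\tau^2t^2\wedge1)$ in squared Hellinger distance. A change of precision from $\tau'$ to $\tau$ costs at most $C(\log^2(\tau/\tau')\wedge1)\le C(\tau/\tau'-1)^2$.

Apply the triangle inequality along
$$(\beta,\tau),\quad(\hat\beta,\tau),\quad(\hat\beta,\hat\tau),\quad(\beta_0,\hat\tau),\quad(\beta_0,\tau_0).$$
Under $q_\xi$, we have $\tau\mathbf x_i^\top(\beta-\hat\beta)\sim\mathcal N(0,v_i)$ and $\mathbb E(\tau/\hat\tau-1)^2\le\operatorname{Var}(\tau^2/\hat\tau^2)=2/a_\alpha$. Hence, on $\mathcal E$,
$$\mathcal R(\xi)\le C\Big\{\frac1n\sum_i(v_i\wedge1)+\frac1{a_\alpha}+\frac{T(d)}n+(s-1)^2\Big\}\le C(Y/n+U^2).$$
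The right side does not depend on $\xi$. Take expectations, use (B.4), and add $2\,\mathbb P(\mathcal E^c)$. ∎

For Remark 1, a stationary point of the log-likelihood satisfies (B.1)–(B.3) with $\alpha=1$ and $u_i=a=b=A=\Delta=0$. Steps 2–4 apply unchanged, as do the last two comparisons in Step 6.

## C Proofs for Section 3.2

### C.1 Proof of Theorem 2

Here $y_i=\epsilon_i$ and $\gamma=\alpha(\nu+1)>1$. The function $\kappa(s)=\mathbb Ek(s\epsilon_1/\sqrt\nu)$ is strictly increasing, with $\kappa(1)=1/(\nu+1)$. Use the design of Section 4.1 with
$$3\eta<\min\{\kappa(2)-\kappa(1),\ \kappa(1)-\kappa(1/2)\}.$$
Write $x_i$ for the nonzero entry of row $i$. Put
$$\bar v=\frac{2(\nu+4)}{\gamma-1},\qquad c_0=\frac1{4(\nu+\bar v)+1}.$$
Choose $K\ge16/c_0$ so large that $2^{\ell+1}\mathbb P(|\epsilon_1|>K2^{\ell-1})\le1/2$ for all $\ell\ge0$. This is possible because $\nu\ge1$.

**Exposed cells.** Call cell $(g,\ell)$ *exposed* if it contains a row $j$ with $|y_j|\ge K2^\ell$, while every other row in the cells $(g,\ell')$ with $\ell'\le\ell$ has $|y_i|\le K2^{\ell-1}$. These cells contain fewer than $2^{\ell+1}$ rows, and the events for different $j$ are disjoint. The probability of exposure is therefore at least
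$$2^{\ell-1}\,\mathbb P(|\epsilon_1|\ge K2^\ell)\ge c\,2^{\ell(1-\nu)}.$$

In each column that has an exposed cell, select the one with the largest $\ell$. Let $N$ be the total number of rows in selected cells. A selected cell holds at least half of the rows in the exposed cells of its column. Hence
$$\mathbb EN\ge c(p-1)\sum_{\ell\in\mathcal I}2^{\ell(2-\nu)}\ge cn\,\mathfrak r_\nu.\tag{C.1}$$

Let $\mathcal E_1=\{\max_i|y_i|\le n^3\}$. Let $\mathcal E_2$ be the event that
$$\Big|\sum_{i\ \mathrm{reference}}\{k(sy_i/\sqrt\nu)-\kappa(s)\}\Big|\le\eta n\qquad\text{for }s\in\{1/2,2\}.$$
Then $\mathbb P(\mathcal E_1^c)\le Cn^{-2}$ and $\mathbb P(\mathcal E_2^c)\le C/n$, and $\mathcal E_2$ is independent of $N$. We work on $\mathcal E_1\cap\mathcal E_2$.

**A constrained maximum.** Maximize $F$ over diagonal $V\succ0$, over $\hat\tau\in[1/2,2]$, and over $\hat\beta$, subject to two constraints for each selected cell $(g,\ell)$. With $j$ its outlying row, these are
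$$|t-y_j|\le1,\qquad v\le\bar v,\qquad\text{where }t=x_j\hat\beta_g,\quad v=x_j^2V_{gg}.$$
Since $h\le0$, we have $F\to-\infty$ when $\|\hat\beta\|_2\to\infty$ or some $V_{gg}$ tends to $0$ or $\infty$. The maximum is therefore attained. We show that no constraint is active there.

*The constraint on $v$.* Keeping only row $j$ among the negative terms,
$$v\,\partial_vF\le\frac12-\frac\gamma2\,\frac{v}{\nu+v+4}.$$
This is negative at $v=\bar v$.

*The constraint on $t$.* With $\rho_i=x_i/x_j$ and the sum taken over the rows of column $g$,
$$\partial_tF=-\frac{\hat\tau^2t}{x_j^2}+\gamma\sum_i\frac{\hat\tau^2\rho_i(y_i-\rho_it)}{\nu+\rho_i^2v+\hat\tau^2(y_i-\rho_it)^2}.$$
At $|t-y_j|=1$, the term $i=j$ points toward $y_j$ and has modulus at least $\gamma c_0$.

Every other row at a level $\ell'\le\ell$ has $\rho_i\ge1$ and $|y_i-\rho_it|\ge\rho_iK2^\ell/4$. Each such row contributes at most $4\gamma/(K2^\ell)$, for a total of at most $8\gamma/K\le\gamma c_0/2$. Rows at higher levels have $\rho_i\le n^{-3}$. They and the prior term contribute $\mathcal O(n^{-2})$. For large $n$, the derivative therefore points strictly inward.

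*The constraint on $\hat\tau$.* The first two equations in (2.1) now hold at the maximizer, with $\xi$ given by (2.2). For $g<p$, they express $\hat\beta_g$ as a weighted average of $0$ and the ratios $y_i/x_i$, so $|\hat\beta_g|\le1$. They also give $V_{pp}\le1$ and
$$|\hat\beta_p|\le\frac\alpha n\sum_iw_i|r_i|\le\gamma.$$
On the reference rows we thus have $v_i\le n^{-2}$ and $|r_i-y_i|\le\gamma/n$. Moreover,
$$\frac{\hat\tau}{\gamma n}\,\partial_{\hat\tau}F=\kappa(1)-\frac1n\sum_i\frac{\hat\tau^2r_i^2}{\nu+v_i+\hat\tau^2r_i^2}+\mathcal O(p/n).$$
At $\hat\tau\in\{1/2,2\}$, this differs from $\kappa(1)-\kappa(\hat\tau)$ by at most $2\eta+Cp/n$. For large $n/p$, it points strictly inward.

The maximizer is therefore interior, and Proposition 1 gives a point $\xi\in\mathsf{Max}$.

**Its risk.** For a row $i$ in a selected cell, the law of $\mathbf x_i^\top\beta$ under $q_\xi$ is symmetric about $t$, and $|t|\ge1$. Hence $|\mathbf x_i^\top\beta|\ge1$ with probability at least $1/2$.

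On this event, the fitted distribution puts mass at least $1/2$ on $[1,\infty)$ or on $(-\infty,-1]$, whatever the value of $\tau$. Its total variation distance from the truth is then at least $\mathbb P(0<\epsilon_1<1)$. Hellinger distance dominates total variation, so $\mathcal R(\xi)\ge cN/n$. By (C.1), for large $n$,
$$\mathbb E\sup_{\mathsf{Max}}\mathcal R\ge c\big\{\mathbb P(\mathcal E_2)\,\mathbb EN/n-\mathbb P(\mathcal E_1^c)\big\}\ge c\,\mathfrak r_\nu.$$

For $\nu<2$, the variable $N/2^{\ell_*}$ is binomial with mean at least $cp\,\mathfrak r_\nu$. Chebyshev's inequality gives $N\ge\mathbb EN/2$ outside an event of probability at most $C/(p\,\mathfrak r_\nu)$. This bound also absorbs $\mathbb P(\mathcal E_1^c\cup\mathcal E_2^c)$, since $p\,\mathfrak r_\nu\le n$. ∎

### C.2 Proof of Proposition 2

We follow the fractional-posterior argument of Alquier and Ridgway (2020) and Roy et al. (2025). The average Rényi divergence is defined by
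$$\mathbb E_{\theta_0}\{p(y\mid\theta)/p(y\mid\theta_0)\}^\alpha=e^{-n(1-\alpha)D_\alpha(\theta,\theta_0)}.$$
Divide by the right side and integrate over the prior. The Donsker–Varadhan and Jensen inequalities, together with $\varphi\le p$, give
$$n(1-\alpha)\,\mathbb E\int D_\alpha\,dq_{\xi^\star}\le\mathbb E\{\alpha\log p(y\mid\theta_0)-\mathsf L(\xi^\star)\}.$$

Take $V=(I_p+\mathbf X^\top\mathbf X)^{-1}$, $q=\mathcal{NG}_p(0,V,a_\alpha,a_\alpha)$ and $\xi_i^2=v_i+y_i^2$. Since $\mathsf L(\xi^\star)\ge\mathcal L(q,\xi)$ and $|h'|\le(\nu+1)/(2\nu)$, the expression in braces is at most
$$-n\alpha\,\mathbb E_q\log\tau+\frac{\nu+1}{2\nu}\sum_iv_i+\mathrm{KL}(q\,\|\,\pi).$$
The digamma bound $\log x-\Gamma'(x)/\Gamma(x)\le1/x$ shows that the first term is at most $1$. Also $\sum_iv_i\le p$. The Gaussian part of the divergence is at most $\frac12\log\det(I_p+\mathbf X^\top\mathbf X)$, and the Gamma part is at most $C\log(en)$ by Stirling's formula. The comparison of $\mathcal H^2$ with $D_\alpha$ in Section 3.2 completes the proof. ∎

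### C.3 Proof of Theorem 3

The function $h$ in (4.1) has the form $\log(e^{g_1}+e^{g_2})$ with $g_1'',g_2''>0$, so $h''>0$. It is smooth on $(0,\infty)$ and decreases strictly to $-\infty$. For $S\ge1$, the map $z\mapsto h(z^2)$ is $S$-Lipschitz. All error moments are finite.

On the rectangle $\mathcal B=[-1,1]\times[1,4]$, define
$$
\begin{aligned}
\Psi_S(t,\sigma)&=\mathbb E\log\Big\{\frac\sigma Sf_S\Big(\frac\sigma S(\epsilon-t)\Big)\Big\}\\
&=\log\frac\sigma4+\mathbb E\log\big\{e^{-\sigma|\epsilon-t|}+S^{-1}e^{-\sigma|\epsilon-t|/S}\big\}.
\end{aligned}
$$
Represent $\epsilon$ as $Z$ or $Z/S$ with equal probabilities, where $Z$ is standard Laplace. The last logarithm exceeds $-\sigma|\epsilon-t|$ by an amount between $0$ and $\log(1+S^{-1}e^{4(|Z|+1)})$. By dominated convergence, uniformly on $\mathcal B$,
$$\Psi_S(t,\sigma)\longrightarrow\log(\sigma/4)-\sigma\big(|t|+\tfrac12e^{-|t|}\big)\qquad(S\to\infty).$$
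The limit has its unique maximum at $(0,2)$. Fix $S\ge40$ such that $\Psi_S(0,2)>\max_{\partial\mathcal B}\Psi_S$.

Next, uniformly on $\mathcal B$,
$$\frac1{n\alpha}\max_{V>0}F(t,V,\sigma/S)=\frac1n\sum_i\log\Big\{\frac\sigma Sf_S\Big(\frac\sigma S(y_i-t)\Big)\Big\}+o(1).$$
For the upper bound, use that $h$ decreases and $\log V\le V$. For the lower bound, take $V=1/n$ and use $|h(V+z^2)-h(z^2)|\le S\sqrt V$.

By the uniform law of large numbers, the right side converges to $\Psi_S$. With probability tending to one, the maximum of $F$ over $(t,\sigma)\in\mathcal B$ and $V>0$ is therefore attained in the interior. Proposition 1 gives $\xi\in\mathsf{Max}$ with $\mathbb E_{q_\xi}\tau\le\hat\tau\le4/S\le0.1$.

The interval $[-1/S,1/S]$ has probability at least $(1-e^{-1})/2>0.3$ under the truth. Under any $\theta$ its probability is at most $\tau$, because $f_S\le S/2$. Jensen's inequality now gives
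$$\mathcal R(\xi)\ge\mathbb E_{q_\xi}(0.3-\tau)_+^2\ge1/25.\qquad∎$$
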